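# Discretize Only What You Trust: Covering Numbers Characterize Prediction under Unbounded Log Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster scored by log loss can lose an arbitrary amount on one outcome. The classical entropy bounds on its minimax risk match only when this danger is assumed away, for example by bounding a moment of the likelihood ratios. Haussler and Opper (1997) left open how to characterize the risk otherwise. We answer this question for every family of distributions on a standard Borel space. Let $R_n$ be the minimax cumulative Kullback–Leibler (KL) risk over $n$ i.i.d. observations. Let $V_n$ be the minimax value of the two-part bound, which charges the description length of a model plus $n$ times its KL error. We prove that
$$(1-1/e)\,V_n-O(\log(2+V_n))\le R_n\le V_n,$$
and that both leading constants are optimal. In particular, the covering bound of Yang and Barron is always tight up to universal constants. The proof adapts the trusted region that Liaw and Plaut (2025) use for bandits with unbounded losses: we construct a safe fallback and follow other models only while their loss stays within a fixed range of it.

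## 1 INTRODUCTION

Log loss is the standard objective for probabilistic prediction, from data compression to language modeling. It is also unbounded. A forecaster can be nearly perfect on all but a tiny fraction of outcomes and still have infinite risk, because it gave that fraction too little probability.

The theory of this loss relates risk to the size of the family being learned. If $N$ models approximate every member of the family to within KL divergence $\varepsilon$, then their mixture has cumulative risk at most $\ln N+n\varepsilon$ (Barron and Cover, 1991; Yang and Barron, 1999). The known entropy lower bounds use a different notion of size, usually Hellinger entropy, because packing arguments need a triangle inequality. Hellinger distance barely registers rare and costly outcomes, so the two bounds can be arbitrarily far apart.

The usual remedy is to assume that such outcomes do not matter. Haussler and Opper (1997) characterize the risk through Hellinger entropy when the likelihood ratios against some reference distribution have a uniformly bounded moment of order greater than one. They show that some assumption is needed for their result, and they leave open the problem of characterizing the risk when theirs fails. This is the question we study: **is the minimax risk of every family determined by a covering number of its single-observation distributions?**

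We show that it is. Our starting point is an idea of Liaw and Plaut (2025), who study bandits whose rewards are unbounded below. Their agent discretizes a trusted region in which losses are bounded, takes a safe action outside it, and pays for this caution through a survival function. We use the same decomposition. The safe action is a fallback distribution, and distance from the origin becomes the log-likelihood ratio against that fallback.

Two obstacles are new. First, no fallback is given, so we extract fallbacks from the predictor whose risk we want to bound from below. Second, our trusted radius is about as large as the cumulative risk itself, so it cannot be allowed to multiply the error. We therefore discretize vectors of expected losses. The radius then appears only inside a logarithm.

**Contributions.**

1. We prove two negative results. No divergence between pairs of members determines the risk, and two-part codes can lose a factor approaching $e/(e-1)$.
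2. We show that every predictor is matched by a two-part code, up to this factor and a logarithmic term, on all distributions at once. This characterizes the minimax risk of every family.
3. We derive an exact formula for the limiting risk per round, a necessary and sufficient condition for each polynomial rate, and a corresponding characterization of mutual information.

**Organization.** Section 3 defines the problem and Section 4 proves the negative results. Section 5 gives the construction and the main theorem. Section 6 explains the proof. Appendix A contains the full proof, and Appendix B proves the corollaries.

## 2 RELATED WORK

### 2.1 Entropy bounds when the loss is controlled

The minimax cumulative risk equals the capacity of the channel from the unknown distribution to the whole sample (Haussler, 1997). This is an optimization over all $n$ observations, and the purpose of entropy bounds is to replace it by the geometry of a single observation.

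The two closest works are Haussler and Opper (1997) and Yang and Barron (1999). The former need the moment condition above for their upper bound. The latter prove their upper bound for every family. Their matching lower bounds require KL covering entropy to be comparable to packing entropy in a distance that behaves like a metric. See Polyanskiy and Wu (2025, Chapter 32) for an account of both.

Later characterizations cover Gaussian location families (Mourtada, 2023), classes of Gaussian mixtures (Jia et al., 2023), and conditional models with bounded densities (Bilodeau et al., 2023). Each compares KL divergence with a metric. We make no such comparison, and Theorem 1 shows that none would suffice.

### 2.2 Prediction when the loss is not controlled

**Consistency for each distribution.** No estimator is KL-consistent for all distributions on an infinite alphabet (Györfi et al., 1994). Consistency is possible if one known distribution has finite divergence from every member of the family (Barron et al., 1992; see also Kieffer, 1978). Protecting an estimate with a reference distribution goes back at least to this work. These results do not give uniform rates.

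**Countable alphabets.** Boucheron et al. (2009) bound the risk of envelope classes. Hosseini and Santhanam (2022) identify $\lim_n R_n/n$ for arbitrary families on a countable alphabet, using a quantity they call tail redundancy. We identify this limit on general spaces, and we also determine the order of $R_n$ when the limit is zero.

**Bayesian bounds.** Jeon and Van Roy (2024) bound the Bayes risk from both sides by a rate–distortion function. Our Lemma 8 rests on the same observation, that a predictor's own forecasts describe the source. The geometric weights that give the optimal constant resemble the analysis of greedy submodular maximization (Nemhauser et al., 1978). This step yields only a *fractional* cover, a notion also used for lower bounds by Chen et al. (2024). Our main technical task is to turn it into a finite cover.

### 2.3 Other related work

Rounding a fractional cover by sampling normally multiplies its size by the logarithm of the number of objects covered (cf. Lovász, 1975). Here that number may be infinite. We avoid it with region growing (Awerbuch and Peleg, 1990) and the double-sampling proof of the $\varepsilon$-net theorem (Vapnik and Chervonenkis, 1971; Haussler and Welzl, 1987). Lemma 12 is a variance-sensitive relative of the covering bounds of Zhang (2002) for entropy-constrained linear classes. Finally, Tsir Cohen et al. (2026) characterize realizable consistency under unbounded metric losses, a complementary setting in which the triangle inequality is available.

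## 3 PRELIMINARIES

Let $[k]=\{1,\dots,k\}$. Let $\mathcal X$ be a standard Borel space and let $\Delta$ be the space of probability measures on it. We write $D(P\|Q)$ for KL divergence in nats and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for squared Hellinger distance. A *family* is any nonempty set $\mathcal P\subseteq\Delta$. It need not be dominated or measurable. Throughout,
$$c_n=1-(1-1/n)^n>1-1/e .$$

**Objective.** The learner sees $X_1,\dots,X_n$ drawn i.i.d. from an unknown $P\in\mathcal P$, and forecasts each observation from the earlier ones. A *predictor* is therefore a probability measure $\Pi$ on $\mathcal X^n$, and its expected excess log loss is $D(P^n\|\Pi)$. The minimax cumulative risk and the minimax batch risk are
$$R_n=\inf_\Pi\sup_{P\in\mathcal P}D(P^n\|\Pi),\qquad B_n=\inf_{\hat P}\sup_{P\in\mathcal P}\mathbb E\,D\big(P\|\hat P(X_1,\dots,X_n)\big),$$
where $\hat P:\mathcal X^n\to\Delta$ is measurable. Note that $B_0=R_1$.

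**Covers and codes.** An *$\varepsilon$-cover* is a subset of $\Delta$ that contains, for each $P\in\mathcal P$, some $Q$ with $D(P\|Q)\le\varepsilon$. Let $N(\varepsilon)$ be the least size of an $\varepsilon$-cover. A *two-part code* is a countable list of models $Q_j\in\Delta$ with lengths $\ell_j$ satisfying $\sum_je^{-\ell_j}\le1$. Define
$$V_n=\inf_{\text{codes}}\ \sup_{P\in\mathcal P}\ \inf_j\{\ell_j+nD(P\|Q_j)\},\qquad E_n=\inf_{\varepsilon>0}\{\ln N(\varepsilon)+n\varepsilon\}.$$
Thus $V_n/n$ is the minimax index of resolvability of Barron and Cover, and $E_n$ is the Yang–Barron bound. We have
$$R_n\le V_n\le E_n\le 2V_n. \tag{1}$$
For the first inequality, use any predictor $\Pi\ge\sum_je^{-\ell_j}Q_j^n$. For the second, give all models in a cover the same length. For the third, take a code of value less than $v$. It has at most $e^v$ models of length less than $v$, and they form a $(v/n)$-cover.

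**Fractional covers.** Given $\varepsilon$, let $A_P=\{Q\in\Delta:D(P\|Q)\le\varepsilon\}$. A probability measure $w$ on $\Delta$ is an *$(\varepsilon,\eta)$-fractional cover* of $\mathcal P$ if $w(A_P)\ge\eta$ for every $P\in\mathcal P$.

We will often use a standard consequence of data processing. For probability measures $\mu,\nu$ and any event $S$ with $\mu(S)>0$,
$$D(\mu\|\nu)\ge\mu(S)\ln\frac1{\nu(S)}-\ln2. \tag{2}$$

## 4 THE NEED FOR FALLBACKS AND THE LIMITS OF DISCRETIZATION

Two examples show what form a general characterization can take.

First, *the models must be allowed to lie outside the family*. Distances between members do not reveal whether one cautious forecast can protect against all of them together.

**Theorem 1 (The need for a fallback).** *For all $n\ge1$ and $M\ge2$ there are families $\mathcal P=\{P_\theta\}_{\theta\in[M]}$ and $\mathcal P'=\{P'_\theta\}_{\theta\in[M]}$ with the following properties. Every $f$-divergence takes the same value on $(P_\theta,P_{\theta'})$ as on $(P'_\theta,P'_{\theta'})$, yet*
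$$R_n(\mathcal P)\le1\qquad\text{and}\qquad R_n(\mathcal P')\ge\tfrac12\ln M-\ln2.$$
*Moreover, any two-part code whose models belong to $\mathcal P$ has value at least $\ln M$ on $\mathcal P$.*

*Proof.* Let $\alpha=n/(n+1)$. Let $F$ be the law of $M$ independent Bernoulli$(\alpha)$ bits, and let $P_\theta$ be $F$ conditioned on bit $\theta$ being $1$. On $\{0,\dots,M\}$, let $P'_\theta=\alpha\delta_0+(1-\alpha)\delta_\theta$. In either family, two distinct members coincide on a set of mass $\alpha$ and are mutually singular elsewhere. Hence the $f$-divergences agree.

Since $D(P_\theta\|F)=\ln(1/\alpha)\le1/n$, the predictor $F^n$ shows that $R_n(\mathcal P)\le1$.

For $\mathcal P'$, the events $S_\theta=\{0,\theta\}^n\setminus\{0\}^n$ are disjoint, and $S_\theta$ has probability $1-\alpha^n\ge1/2$ under $(P'_\theta)^n$. Any predictor gives some $S_\theta$ probability at most $1/M$. Now apply (2).

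Finally, distinct members of $\mathcal P$ have infinite KL divergence. A code of finite value with models in $\mathcal P$ must list all $M$ members, so one of them has no description shorter than $\ln M$. ∎

Second, *discretization has a price*. A two-part code pays for a whole model, whereas a sequential predictor pays only for the parts of it that appear in the sample.

**Theorem 2 (The limits of discretization).** *For all $n\ge1$ and $M\ge2$ there is a family with $V_n=n\ln M$ and $R_n\le c_nV_n$.*

*Proof.* Let $\mathcal X=[n]\times[M]$. For $\theta\in[M]^n$, let $P_\theta$ be uniform on $\{(i,\theta_i):i\in[n]\}$. Listing all members gives $V_n\le n\ln M$. For any $Q\in\Delta$, the AM–GM inequality gives
$$\sum_\theta e^{-nD(P_\theta\|Q)}=\sum_\theta\prod_{i=1}^n nQ(i,\theta_i)=\prod_{i=1}^n nQ(\{i\}\times[M])\le1.$$
So every code satisfies $\sum_\theta\sum_je^{-\ell_j-nD(P_\theta\|Q_j)}\le1$. For some $\theta$ the inner sum is at most $M^{-n}$, which proves $V_n\ge n\ln M$.

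Let $\Pi$ be the uniform mixture of the $P_\theta^n$. On the support of $P_\theta^n$ we have $P_\theta^n/\Pi=M^Z$, where $Z$ counts the distinct first coordinates in the sample. Since $\mathbb EZ=nc_n$, we get $R_n\le c_nn\ln M$. ∎

## 5 ALGORITHM AND MAIN RESULT

Algorithm 1 turns a fractional cover into a finite one. It groups the models into clusters of small Hellinger diameter and uses the mean of each cluster as a fallback. It then samples models from the cluster. Each sampled model is followed only while its log-likelihood ratio against the fallback lies in $[-m,m]$. Beyond that range, the algorithm declines to bet any further.

> **Algorithm 1: Cautious Discretization**
>
> **Inputs:** a family $\mathcal P$, an $(\varepsilon,\eta)$-fractional cover $w$, and a parameter $L$.
>
> Set the trusted radius $m\gets2L$ and form the clusters of Lemma 9.
>
> **For** each cluster $\Omega$:
> 1. Set $v\gets w(\cdot\mid\Omega)$ and $F\gets\int Q\,v(dQ)$. ▷ *the fallback*
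> 2. Draw $M=\lceil L^{14}w(\Omega)/\eta\rceil$ models independently from $v$.
> 3. For each drawn $Q$, let $q_Q$ be the $F$-density of its absolutely continuous part.
> 4. Set $s_Q\gets\min\{e^m,\max\{e^{-m},q_Q\}\}$. ▷ *stay in the trusted range*
> 5. Output the distributions $\bar Q=s_QF/\int s_Q\,dF$.

**Theorem 3 (Rounding).** *Let $w$ be an $(\varepsilon,\eta)$-fractional cover of $\mathcal P$ with $\varepsilon,\eta>0$. Let $\gamma\in(0,1]$ and $L\ge\max\{100,\ \varepsilon/\gamma,\ \ln(1/\eta)\}$. With positive probability, Algorithm 1 outputs an $(\varepsilon+8\gamma)$-cover of $\mathcal P$, and*
$$N(\varepsilon+8\gamma)\le L^{15}/\eta.$$

The bound does not depend on the size of $\mathcal P$, on the space $\mathcal X$, or on the tails of the likelihood ratios. It leads to our main result.

**Theorem 4 (Main result).** *For every predictor $\Pi$ on $\mathcal X^n$ there is a two-part code such that, for every $P\in\Delta$ with $K=D(P^n\|\Pi)<\infty$,*
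$$\inf_j\{\ell_j+nD(P\|Q_j)\}\le\frac K{c_n}+20\ln(1+K)+100.$$
*Consequently, for every family and every $n\ge1$,*
$$R_n\le V_n\le\frac{R_n}{c_n}+20\ln(1+R_n)+100,$$
$$R_n\le E_n\le\frac{2e}{e-1}R_n+40\ln(1+R_n)+200.$$

Letting $M\to\infty$ in Theorem 2 shows that the coefficient $1/c_n$ is optimal for each $n$. The inequality $R_n\le V_n$ is an equality for any finite family of point masses. The last display says that $1+R_n$ and $1+E_n$ agree up to a universal factor.

The theorem also applies to supervised prediction with a known covariate distribution, because the minimax risk for labels lies between $R_n$ and $V_n$ of the joint family. Indeed, a label predictor combined with the covariate distribution is a joint predictor with the same risk. Conversely, a code gives a label predictor by mixing the conditional distributions of its models.

For the limiting risk per round, no constant is lost. Let $\varepsilon_*=\inf\{\varepsilon>0:N(\varepsilon)<\infty\}$, with $\inf\emptyset=\infty$.

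**Corollary 5 (Learnability).** *Every family satisfies $\lim_nR_n/n=\varepsilon_*$. In particular, $R_n=o(n)$ if and only if $N(\varepsilon)<\infty$ for all $\varepsilon>0$. If $R_1<\infty$, then also $\lim_nB_n=\varepsilon_*$.*

**Corollary 6 (Rates).** *Suppose $R_1<\infty$, and let $\alpha>0$. The following are equivalent:*

- *(a) $\ln N(\varepsilon)=O(\varepsilon^{-\alpha})$ as $\varepsilon\to0$;*
- *(b) $R_n=O(n^{\alpha/(1+\alpha)})$;*
- *(c) $B_n=O(n^{-1/(1+\alpha)})$.*

*If (a) holds with $\Theta$ in place of $O$, then so do (b) and (c).*

Haussler and Opper also consider the Bayes risk, which is a mutual information. The first step of our proof gives the following form of the rate–distortion bounds of Jeon and Van Roy.

**Corollary 7 (Mutual information).** *Let $\mathbf P$ be a random element of $\Delta$, and given $\mathbf P$ let $X_1,\dots,X_n$ be i.i.d. from it. Let $J_n$ be the infimum of $I(\mathbf P;\mathbf Q)+n\,\mathbb ED(\mathbf P\|\mathbf Q)$ over random elements $\mathbf Q$ of $\Delta$ jointly distributed with $\mathbf P$. Then*
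$$c_nJ_n\le I(\mathbf P;X_1,\dots,X_n)\le J_n.$$

## 6 PROOF SKETCH

This section states the lemmas and explains how they fit together. Each is proved in Appendix A.

We begin by reading a distribution over models off the predictor.

**Lemma 8 (Forecasts as models).** *For every predictor $\Pi$ there are probability measures $w,w'$ on $\Delta$ and probability kernels $P\mapsto\rho_P$ and $P\mapsto\rho'_P$ such that, whenever $K=D(P^n\|\Pi)<\infty$:*

- *(i) $D(\rho_P\|w)+n\int D(P\|Q)\,\rho_P(dQ)\le K/c_n$;*
- *(ii) $D(\rho'_P\|w')\le K$ and $\int D(P\|Q)\,\rho'_P(dQ)\le K/n$.*

*Proof idea.* Stop the predictor at a random time and keep its current forecast. The risk accumulated so far bounds the cost of describing that forecast, and the next increment of risk is its error. A geometric stopping time makes the sum telescope. □

Lemma 8 supplies fractional covers, so the remaining task is Theorem 3. Fix its parameters for the rest of this section.

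**Lemma 9 (Clusters).** *There are finitely many Borel sets $\Omega\subseteq\Delta$, called clusters, such that every $A_P$ with $P\in\mathcal P$ lies in some cluster. Each cluster has $w(\Omega)\ge\eta$ and Hellinger diameter at most $(4L+6)\sqrt\varepsilon$, and $\sum_\Omega w(\Omega)\le e$.*

*Proof idea.* Grow a ball until one more step multiplies its mass by at most $e$. Keep the larger ball, remove the smaller one, and repeat. □

Fix a cluster $\Omega$, with $v,F,M,s_Q,\bar Q$ as in Algorithm 1. Let $\mathcal P_\Omega=\{P\in\mathcal P:A_P\subseteq\Omega\}$ and $\beta=\eta/w(\Omega)$. Each $P\in\mathcal P_\Omega$ has a density $p=dP/dF$. Its *trusted region* is $\{|\ln p|\le m\}$, and the mass outside that region is measured by the survival function
$$\tau_P(m)=F(p<e^{-m})+P(p>e^m).$$
With $\varphi(a,b)=a\ln(a/b)-a+b$, define the cautious loss of a model $Q\in\Omega$ by
$$G_P(Q)=\int\varphi(p,s_Q)\,dF.$$

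**Lemma 10 (The cost of caution).** *Let $P\in\mathcal P_\Omega$. Then $D(P\|\bar Q)\le G_P(Q)$ for all $Q\in\Omega$, and*
$$v\{Q:G_P(Q)\le\varepsilon+\gamma\}\ge\beta/2.$$

*Proof idea.* Inside the trusted region, clipping moves a model toward $p$ and can only help. Outside it, we use the fact that $F$ is the mean model, so at any outcome few models can greatly exceed $F$. The average cost over $A_P$ is at most $e^{-L}\tau_P(m)$. □

After clipping, concentration inequalities for bounded variables apply.

**Lemma 11 (Information and variance).** *For $P\in\mathcal P_\Omega$ and $Q\in\Omega$,*
$$D(P\|F)\le3L^5\gamma\qquad\text{and}\qquad\mathbb E_P(\ln s_Q)^2\le10L^6\gamma.$$

**Lemma 12 (Few loss patterns).** *For any $Q_1,\dots,Q_{2M}\in\Omega$ there is a set $\mathcal G\subseteq\mathbb R^{2M}$ of size at most $\exp(8L^{13})$ with the following property. For every $P\in\mathcal P_\Omega$, some $g\in\mathcal G$ satisfies $\max_i|G_P(Q_i)-g_i|\le3\gamma$.*

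*Proof idea.* About $L^8/\gamma$ observations estimate all the expected log-ratios to accuracy $\gamma$. By Lemma 11, these observations carry only $O(L^{13})$ nats of information. This limits the number of patterns that they can distinguish. □

**Lemma 13 (One draw serves the cluster).** *If $Q_1,\dots,Q_M$ are i.i.d. from $v$, then with positive probability every $P\in\mathcal P_\Omega$ satisfies $\min_iG_P(Q_i)\le\varepsilon+8\gamma$.*

*Proof idea.* By Lemma 10, a fixed $P$ is missed with probability $e^{-\Omega(L^{14})}$. Double sampling reduces the union bound over $P$ to the $e^{O(L^{13})}$ patterns of Lemma 12. □

*Proof idea of Theorems 3 and 4.* Summing $M$ over the clusters gives Theorem 3. For Theorem 4, Lemma 8 gives each $P$ an integer $a$ such that the models with error at most $a/n$ have mass roughly $e^{a-K/c_n}$. Rounding gives a model with length about $K/c_n-a$ and cumulative error about $a$. Naming $a$ and the approximate value of $K$ adds only $O(\log(2+K))$ to the length. □

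## 7 CONCLUSION

We characterized the minimax cumulative log-loss risk of an arbitrary i.i.d. family by its KL covering numbers, and we found the optimal constant relating that risk to two-part codes. Several limitations remain.

**The lower-order terms are not optimized.** We do not know whether the logarithmic term in Theorem 4 is necessary. The coefficient $1/c_n$ for $V_n$ is optimal, but we make no such claim for the coefficient $2e/(e-1)$ for $E_n$.

**Batch risk is only partly characterized.** Corollaries 5 and 6 assume $R_1<\infty$ for their batch statements. They cover consistency and polynomial rates slower than $1/n$. Parametric batch rates depend on local structure that $N(\varepsilon)$ does not capture.

**The construction is not efficient.** Algorithm 1 is an existence argument, and its output can have size exponential in the risk.

**The observations are i.i.d.** Lemma 8 reuses one forecast in every round. Dependent data would require a different notion of model.

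## REFERENCES

Awerbuch, B. and Peleg, D. (1990). Sparse partitions. *FOCS*.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37.

Barron, A. R., Györfi, L., and van der Meulen, E. C. (1992). Distribution estimation consistent in total variation and in two types of information divergence. *IEEE Transactions on Information Theory*, 38.

Bilodeau, B., Foster, D. J., and Roy, D. M. (2023). Minimax rates for conditional density estimation via empirical entropy. *Annals of Statistics*, 51.

Boucheron, S., Garivier, A., and Gassiat, E. (2009). Coding on countably infinite alphabets. *IEEE Transactions on Information Theory*, 55.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chen, F., Foster, D. J., Han, Y., Qian, J., Rakhlin, A., and Xu, Y. (2024). Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. *NeurIPS*.

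Dellacherie, C. and Meyer, P.-A. (1982). *Probabilities and Potential B*. North-Holland.

Györfi, L., Páli, I., and van der Meulen, E. C. (1994). There is no universal source code for an infinite source alphabet. *IEEE Transactions on Information Theory*, 40.

Haussler, D. (1997). A general minimax result for relative entropy. *IEEE Transactions on Information Theory*, 43.

Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Annals of Statistics*, 25.

Haussler, D. and Welzl, E. (1987). $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2.

Hosseini, M. and Santhanam, N. (2022). Tail redundancy and its characterization of compression of memoryless sources. *IEEE Journal on Selected Areas in Information Theory*, 3.

Jeon, H. J. and Van Roy, B. (2024). Information-theoretic foundations for machine learning. arXiv preprint.

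Jia, Z., Polyanskiy, Y., and Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. *COLT*.

Kieffer, J. C. (1978). A unified approach to weak universal source coding. *IEEE Transactions on Information Theory*, 24.

Liaw, S. and Plaut, B. (2025). Learning when not to learn: Risk-sensitive abstention in bandits with unbounded rewards. arXiv:2510.14884.

Lovász, L. (1975). On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv preprint.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. (1978). An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14.

Polyanskiy, Y. and Wu, Y. (2025). *Information Theory: From Coding to Learning*. Cambridge University Press.

Tsir Cohen, D., Hanneke, S., and Kontorovich, A. (2026). Realizable Bayes-consistency for general metric losses. *ICML*. arXiv:2605.03823.

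Vapnik, V. N. and Chervonenkis, A. Y. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2.

## A PROOF OF MAIN RESULT

### A.1 Proof notation and standard facts

We use the chain rule, data processing, and convexity for $D$, together with the following facts.

1. The distance $h$ is a metric, $h^2$ is convex in each argument, and $h^2\le D$. Both $h$ and $D$ are Borel functions on $\Delta\times\Delta$.
2. We set $\varphi(0,b)=b$, and $\varphi(a,0)=\infty$ for $a>0$. Then $\varphi\ge0$. The map $b\mapsto\varphi(a,b)$ is nonincreasing on $[0,a]$ and nondecreasing on $[a,\infty)$.
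3. *Gibbs inequality.* For probability measures $\rho,w$ and measurable $f$ with values in $[0,\infty]$, we have $-\ln\int e^{-f}dw\le\int f\,d\rho+D(\rho\|w)$.
4. *Bernstein's inequality* (Boucheron et al., 2013, Chapter 2). If $Z_1,\dots,Z_k$ are i.i.d. with variance at most $\sigma^2$ and $|Z_i-\mathbb EZ_i|\le b$, then
$$\Pr\Big[\Big|\frac1k\sum_iZ_i-\mathbb EZ_1\Big|>\gamma\Big]\le2\exp\Big(-\frac{k\gamma^2}{2\sigma^2+2b\gamma/3}\Big).$$
5. *Measurable densities* (Dellacherie and Meyer, 1982, Chapter V). For fixed $F\in\Delta$, the density $q_Q(x)$ of the part of $Q$ that is absolutely continuous with respect to $F$ can be chosen jointly measurable in $(Q,x)$. Also, $L^1(F)$ is separable.

### A.2 Fractional covers and clusters

**Proof of Lemma 8.** Let $\Pi_t$ be the marginal of $\Pi$ on the first $t$ coordinates. Let $\Pi(\cdot\mid x_{1:t})$ be a regular conditional distribution of coordinate $t+1$. Put $K_t=D(P^t\|\Pi_t)$, so that $0=K_0\le\dots\le K_n=K$. By the chain rule,
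$$K_{t+1}-K_t=\mathbb E_{P^t}D\big(P\|\Pi(\cdot\mid X_{1:t})\big).$$

Let $\lambda$ be a distribution on $\{0,\dots,n-1\}$, and draw $t$ from $\lambda$. Let $w^\lambda$ be the law of $\Pi(\cdot\mid X_{1:t})$ when $X_{1:t}\sim\Pi_t$. Let $\rho^\lambda_P$ be its law when $X_{1:t}\sim P^t$. Data processing and the identity above give
$$D(\rho^\lambda_P\|w^\lambda)\le\sum_t\lambda_tK_t,\qquad\int D(P\|Q)\,\rho^\lambda_P(dQ)=\sum_t\lambda_t(K_{t+1}-K_t).$$
Uniform $\lambda$ proves (ii).

For (i), let $\vartheta=1-1/n$ and $\lambda_t=\vartheta^{n-1-t}/(nc_n)$, with $0^0=1$. These weights sum to one, and
$$\sum_t\lambda_t\big(K_t+n(K_{t+1}-K_t)\big)=\frac1{c_n}\sum_{t=0}^{n-1}\vartheta^{n-1-t}(K_{t+1}-\vartheta K_t)=\frac{K}{c_n}.$$
∎

**Proof of Lemma 9.** We maintain a Borel set $U\subseteq\Delta$ such that $A_P\subseteq U$ for every unassigned $P\in\mathcal P$. Initially $U=\Delta$ and no member is assigned.

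While an unassigned $P$ exists, define
$$C_k=\{Q\in U:h(P,Q)\le(2k+1)\sqrt\varepsilon\},\qquad k=0,1,\dots$$
Since $A_P\subseteq C_0$, we have $w(C_0)\ge\eta\ge e^{-L}$. Some integer $k\le L$ satisfies $w(C_{k+1})\le e\,w(C_k)$, because otherwise $w(C_{\lfloor L\rfloor+1})>1$. Make $C_{k+1}$ a cluster. Assign to it every unassigned $P'$ with $A_{P'}\cap C_k\ne\emptyset$, and remove $C_k$ from $U$.

For each newly assigned $P'$, the set $A_{P'}$ was contained in $U$ and has Hellinger diameter at most $2\sqrt\varepsilon$. Hence $A_{P'}\subseteq C_{k+1}$. For each $P'$ that is still unassigned, $A_{P'}$ misses $C_k$, so the invariant is preserved.

The removed sets are disjoint and each has mass at least $\eta$, so the process stops. The total mass of the clusters is at most $e$ times the mass removed, hence at most $e$. Each cluster has diameter at most $2(2k+3)\sqrt\varepsilon\le(4L+6)\sqrt\varepsilon$. ∎

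### A.3 Analysis of one cluster

Fix a cluster $\Omega$, and let $P\in\mathcal P_\Omega$. We have
$$e^{-L}\le\beta\le1,\qquad v(A_P)\ge\beta,\qquad M=\lceil L^{14}/\beta\rceil\le2L^{14}/\beta.$$

If $F(S)=0$, then $Q(S)=0$ for $v$-almost every $Q$. In particular this holds for some $Q\in A_P$, which forces $P(S)=0$. Thus $p=dP/dF$ exists.

By convexity, $h(Q,F)\le(4L+6)\sqrt\varepsilon$ for every $Q\in\Omega$. Passing through a point of $A_P$ gives $h(P,F)\le(4L+7)\sqrt\varepsilon\le5L\sqrt\varepsilon$. Since $\varepsilon\le L\gamma$ and $L\ge100$,
$$h^2(P,F)\le L^4\gamma/4,\qquad h^2(Q,F)\le L^4\gamma/4\quad(Q\in\Omega). \tag{3}$$

**Proof of Lemma 10.** Let $Z=\int s_Q\,dF$. Since $\ln Z\le Z-1$,
$$D(P\|\bar Q)=\int p\ln(p/s_Q)\,dF+\ln Z\le G_P(Q).$$

For the second claim, write $q=q_Q$ and $s=s_Q$. We first show that, pointwise,
$$\varphi(p,s)\le\varphi(p,q)+e^{-m}\mathbf 1\{p<e^{-m}\}+e^{-m}pq\,\mathbf 1\{p>e^m\}. \tag{4}$$
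There is nothing to prove if $s=q$. Two cases remain.

- Suppose $q<s=e^{-m}$. If $p\ge s$, then $\varphi(p,s)\le\varphi(p,q)$ by Fact 2. If $p<s$, then $\varphi(p,s)\le s=e^{-m}$.
- Suppose $q>s=e^m$. If $p\le s$, then Fact 2 applies again. If $p>s$, then $\varphi(p,s)-\varphi(p,q)=p\ln(q/s)+s-q\le pq/s$.

This proves (4).

Let $Q\in A_P$. Since $P\ll F$, the singular part of $Q$ is carried by a $P$-null set. Therefore $D(P\|Q)=\int p\ln(p/q)\,dF$. As $\int q\,dF\le1$, we get $\int\varphi(p,q)\,dF\le\varepsilon$. Integrating (4) now gives $G_P(Q)\le\varepsilon+\xi(Q)$, where
$$\xi(Q)=e^{-m}F(p<e^{-m})+e^{-m}\int_{\{p>e^m\}}p\,q_Q\,dF\ge0.$$

For every measurable $S\subseteq\mathcal X$,
$$\int_S\int q_Q\,v(dQ)\,dF\le\int Q(S)\,v(dQ)=F(S).$$
Hence $\int q_Q(x)\,v(dQ)\le1$ for $F$-almost every $x$. The average of $q_Q(x)$ under $v(\cdot\mid A_P)$ is therefore at most $1/\beta\le e^L$. Since $m=2L$,
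$$\int\xi(Q)\,v(dQ\mid A_P)\le e^{-L}\tau_P(m).$$

We have $(\sqrt p-1)^2\ge1/4$ when $p\le1/4$, and $(\sqrt p-1)^2\ge p/4$ when $p\ge4$. So (3) gives $\tau_P(m)\le4h^2(P,F)\le L^4\gamma$. The average of $\xi$ is thus at most $e^{-L}L^4\gamma\le\gamma/2$. By Markov's inequality, $\xi\le\gamma$ on at least half of the $v$-mass of $A_P$. ∎

**Proof of Lemma 11.** By Lemma 10, some $Q'\in\Omega$ has $G_P(Q')\le\varepsilon+\gamma\le(L+1)\gamma$. Let $s'=s_{Q'}$. Where $p\le4$,
$$\varphi(p,1)\le(p-1)^2\le9(\sqrt p-1)^2.$$
Where $p>4$,
$$\varphi(p,1)=\varphi(p,s')+p\ln s'-s'+1\le\varphi(p,s')+(m+1)p\le\varphi(p,s')+4(m+1)(\sqrt p-1)^2.$$
Integrating and using (3),
$$D(P\|F)\le(L+1)\gamma+(2L+1)L^4\gamma\le3L^5\gamma.$$

Now let $Q\in\Omega$ and $s=s_Q$. If $s\ge1/4$, then $|\ln s|\le4|\sqrt s-1|$. If $s<1/4$, then $|\ln s|\le m\le2m|\sqrt s-1|$. Clipping moves $q_Q$ toward $1$, so in both cases $|\ln s|\le2m|\sqrt{q_Q}-1|$. Consequently
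$$\int(\ln s)^2\,dF\le4m^2h^2(Q,F).$$
Finally, $p\le2+2(\sqrt p-1)^2$ and $|\ln s|\le m$. By (3),
$$\mathbb E_P(\ln s)^2\le8m^2h^2(Q,F)+2m^2h^2(P,F)\le10L^6\gamma.$$
∎

Since $D(P\|F)$ is finite, expanding $\varphi$ gives
$$G_P(Q)=D(P\|F)-\mathbb E_P\ln s_Q+\int(s_Q-1)\,dF. \tag{5}$$

**Proof of Lemma 12.** Let $u(P)=(\mathbb E_P\ln s_{Q_i})_{i\le2M}$. Set $k=\lceil L^8/(2\gamma)\rceil$. Since $\gamma\le1$, we have $L^8/2\le k\gamma\le L^8$. For $x\in\mathcal X^k$, let $\hat u(x)$ be the vector of empirical means of the functions $\ln s_{Q_i}$, and define
$$S_P=\{x\in\mathcal X^k:\|\hat u(x)-u(P)\|_\infty\le\gamma\}.$$

Apply Bernstein's inequality with $\sigma^2=10L^6\gamma$ and $b=4L$, and take a union bound over $i$. This gives
$$P^k(S_P^c)\le4M\exp\Big(-\frac{k\gamma}{21L^6}\Big)\le4Me^{-2L}\le\frac12.$$
The last step uses $8M\le16L^{14}e^L\le e^{2L}$, which holds for $L\ge100$.

By Lemma 11, $D(P^k\|F^k)\le3L^{13}$. Hence (2) gives
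$$F^k(S_P)\ge\exp(-6L^{13}-2\ln2)\ge\exp(-7L^{13}).$$
If $\|u(P)-u(P')\|_\infty>2\gamma$, then $S_P$ and $S_{P'}$ are disjoint. So any set of vectors $u(P)$ with pairwise distances greater than $2\gamma$ has at most $\exp(7L^{13})$ elements. A maximal such set approximates every $u(P)$ to within $2\gamma$.

Next, round $D(P\|F)\in[0,3L^5\gamma]$ down to a multiple of $\gamma$. There are at most $3L^5+1$ possible values. The last term of (5) does not depend on $P$. Substituting the two approximations into (5) gives at most $(3L^5+1)\exp(7L^{13})\le\exp(8L^{13})$ vectors, with error at most $3\gamma$. ∎

**Proof of Lemma 13.** By (5), for $P,P'\in\mathcal P_\Omega$,
$$\sup_{Q\in\Omega}|G_P(Q)-G_{P'}(Q)|\le|D(P\|F)-D(P'\|F)|+m\|p-p'\|_{L^1(F)}.$$
The space $\mathbb R\times L^1(F)$ is separable. So there is a countable $\mathcal P_0\subseteq\mathcal P_\Omega$ such that every $G_P$ is uniformly within $\gamma$ of some $G_{P'}$ with $P'\in\mathcal P_0$. Working with $\mathcal P_0$ makes the events below measurable.

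Draw $Q_1,\dots,Q_{2M}$ i.i.d. from $v$, and define two events.

- $\mathcal E_1$: some $P\in\mathcal P_0$ has $G_P(Q_i)>\varepsilon+7\gamma$ for all $i\le M$.
- $\mathcal E_2$: some $P\in\mathcal P_0$ has this property and also has $G_P(Q_i)\le\varepsilon+\gamma$ for at least $\beta M/4$ indices $i>M$.

It suffices to show that $\Pr[\mathcal E_1]<1$.

**Part 1: Passing to the second sample.** Condition on $Q_1,\dots,Q_M$ for which $\mathcal E_1$ holds, and take the first witness $P$ in an enumeration of $\mathcal P_0$. By Lemma 10, the number of $i>M$ with $G_P(Q_i)\le\varepsilon+\gamma$ is binomial with mean at least $\beta M/2$. By Chebyshev's inequality, it falls below half its mean with probability at most $8/(\beta M)\le1/2$. Hence $\Pr[\mathcal E_1]\le2\Pr[\mathcal E_2]$.

**Part 2: Symmetrization.** Swap $Q_i$ and $Q_{M+i}$ independently with probability $1/2$ for each $i\le M$. This preserves the distribution of the sample. Condition on the sample before swapping, and let $\mathcal G$ be given by Lemma 12. For $g\in\mathcal G$, put $I_g=\{i:g_i\le\varepsilon+4\gamma\}$.

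Suppose $P$ witnesses $\mathcal E_2$ after swapping, and let $g$ approximate its loss vector. A model with $G_P>\varepsilon+7\gamma$ has its index outside $I_g$. A model with $G_P\le\varepsilon+\gamma$ has its index inside $I_g$. Therefore $|I_g|\ge\beta M/4$, and the swaps send all of $I_g$ to the second half. For a fixed $g$, this has probability at most $2^{-\beta M/4}$. Since $\beta M\ge L^{14}$ and $L\ge100$,
$$\Pr[\mathcal E_1]\le2\exp(8L^{13})\,2^{-L^{14}/4}<1.$$
∎

### A.4 Proofs of the theorems

**Proof of Theorem 3.** There are finitely many clusters and their draws are independent. So with positive probability, the conclusion of Lemma 13 holds in all of them. By Lemma 9, each $P\in\mathcal P$ belongs to some $\mathcal P_\Omega$. By Lemma 10, some output $\bar Q$ then satisfies $D(P\|\bar Q)\le\varepsilon+8\gamma$. The number of outputs is at most
$$\sum_\Omega\frac{2L^{14}w(\Omega)}\eta\le\frac{2eL^{14}}\eta\le\frac{L^{15}}\eta.$$
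∎

**Proof of Theorem 4.** Let $w$ be given by Lemma 8.

**Part 1: The code.** For integers $r\ge1$ and $a\in[r+1]$, define
$$\eta_{r,a}=\frac{e^{a-r-2}}{r+1},\qquad\mathcal P_{r,a}=\big\{P\in\Delta:\ w\{Q:nD(P\|Q)\le a\}\ge\eta_{r,a}\big\}.$$
Apply Theorem 3 to each nonempty $\mathcal P_{r,a}$ with $\varepsilon=a/n$, $\gamma=1/n$, and $L=100r$. This choice of $L$ is valid because $a\le r+1$ and $\ln(1/\eta_{r,a})\le2r+1$. We obtain a cover of radius $(a+8)/n$ and size at most $(100r)^{15}/\eta_{r,a}$. Give each of its models the length
$$\ell_{r,a}=\ln\frac{(100r)^{15}}{\eta_{r,a}}+\ln\big(r(r+1)^2\big).$$
Together these covers form a two-part code, since
$$\sum_{r\ge1}\sum_{a=1}^{r+1}\frac1{r(r+1)^2}=1.$$

**Part 2: Its value at $P$.** Let $K=D(P^n\|\Pi)<\infty$ and $r=\lfloor K/c_n\rfloor+1$. Lemma 8(i) and the Gibbs inequality give
$$\int e^{-nD(P\|Q)}\,w(dQ)\ge e^{-r}.$$
For all $z\in[0,\infty]$ we have $e^{-z}\le e^{-r-1}+\sum_{a=1}^{r+1}e^{1-a}\mathbf 1\{z\le a\}$. Therefore
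$$\sum_{a=1}^{r+1}e^{1-a}\,w\{Q:nD(P\|Q)\le a\}\ge e^{-r}-e^{-r-1}\ge e^{-r-1}.$$
Some term is at least $e^{-r-1}/(r+1)$, which says exactly that $P\in\mathcal P_{r,a}$ for that $a$. Hence some model $Q_j$ in the code satisfies
$$\begin{aligned}\ell_j+nD(P\|Q_j)&\le15\ln(100r)+(r+2-a)+\ln(r+1)+\ln\big(r(r+1)^2\big)+a+8\\&\le r+19\ln(r+1)+80.\end{aligned}$$
Since $1/c_n<2$, we have $r+1\le2(1+K)$. Also $r\le K/c_n+1$. The last bound is thus at most $K/c_n+20\ln(1+K)+100$.

**Part 3: The minimax bounds.** If $R_n=\infty$, the claims follow from (1). Otherwise, apply Part 2 to predictors whose worst-case risk approaches $R_n$. The bound is continuous and increasing in $K$, which gives the upper bound on $V_n$. The remaining inequalities follow from (1) and $c_n>1-1/e$. ∎

## B PROOFS OF THE COROLLARIES

We use two standard comparisons, with $R_0=0$:
$$(n+1)B_n\le R_{n+1},\qquad R_{n+k}\le R_n+kB_n. \tag{6}$$
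For the first, average the $n+1$ forecasts of a predictor and use convexity. For the second, run a predictor for $n$ rounds and then use one batch estimate for the next $k$ rounds.

**Proof of Corollary 5.** By (1), $\limsup_nR_n/n\le\varepsilon_*$. We show that $\varepsilon_*\le R_n/n$ for every $n$.

Suppose $R_n/n<\varepsilon'<\varepsilon$. Choose $\Pi$ with $D(P^n\|\Pi)\le n\varepsilon'$ for all $P\in\mathcal P$. Lemma 8(ii) and Markov's inequality give $\rho'_P(A_P)\ge\delta$, where $\delta=1-\varepsilon'/\varepsilon>0$. By (2),
$$w'(A_P)\ge\exp\big(-(n\varepsilon'+\ln2)/\delta\big)\qquad\text{for all }P\in\mathcal P.$$
Theorem 3 shows that $N(\varepsilon+8\gamma)<\infty$ for every $\gamma\in(0,1]$. Hence $\varepsilon_*\le\varepsilon$. Letting $\varepsilon$ decrease to $R_n/n$ proves the claim.

If $R_1<\infty$, then $R_n\le nR_1<\infty$. Divide the second inequality of (6) by $k$ and let $k\to\infty$ to get $\varepsilon_*\le B_n$. The first inequality of (6) gives $\limsup_nB_n\le\varepsilon_*$. ∎

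**Proof of Corollary 6.** Let $\kappa=\alpha/(1+\alpha)$ and $\varepsilon_n=n^{\kappa-1}$.

Taking $\varepsilon=\varepsilon_n$ in (1) shows that (a) implies (b). The first inequality of (6) shows that (b) implies (c). The second gives $R_n\le\sum_{t<n}B_t$, and each $B_t\le R_1$ is finite, so (c) implies (b).

Assume (b). Theorem 4 gives a constant $C$ with $E_n<Cn^\kappa$ for all $n$. Since $N$ is nonincreasing, $\ln N(C\varepsilon_n)\le Cn^\kappa$. For small $\varepsilon$, take $n=\lceil(C/\varepsilon)^{1+\alpha}\rceil$ to obtain (a).

Finally, suppose $\ln N(\varepsilon)=\Theta(\varepsilon^{-\alpha})$. Then
$$E_n\ge\min\{\ln N(\varepsilon_n),\ n\varepsilon_n\}=\Omega(n^\kappa),$$
so Theorem 4 gives $R_n=\Theta(n^\kappa)$. For a sufficiently large fixed integer $A$, we have $R_{An}-R_n=\Omega(n^\kappa)$. By (6),
$$B_n\ge\frac{R_{An}-R_n}{(A-1)n}=\Omega(n^{\kappa-1}).$$
∎

**Proof of Corollary 7.** Recall that $I(U;W)=\min_\nu\mathbb E\,D(\mathrm{law}(W\mid U)\,\|\,\nu)$, with the minimum attained at the law of $W$.

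For the lower bound, we may assume that $I(\mathbf P;X_{1:n})$ is finite. Apply Lemma 8(i) with $\Pi$ equal to the law of $X_{1:n}$, and draw $\mathbf Q$ from $\rho_{\mathbf P}$. Then
$$J_n\le\mathbb ED(\rho_{\mathbf P}\|w)+n\,\mathbb ED(\mathbf P\|\mathbf Q)\le\frac{\mathbb ED(\mathbf P^n\|\Pi)}{c_n}=\frac{I(\mathbf P;X_{1:n})}{c_n}.$$

For the upper bound, take any $\mathbf Q$. Let $\nu$ be its law, let $\nu_P$ be its conditional law given $\mathbf P=P$, and let $\Pi=\int Q^n\,\nu(dQ)$. Apply the chain rule and data processing to the joint laws $\nu_P(dQ)P^n(dx)$ and $\nu(dQ)Q^n(dx)$. This gives
$$D(P^n\|\Pi)\le D(\nu_P\|\nu)+n\int D(P\|Q)\,\nu_P(dQ).$$
Averaging over $\mathbf P$ yields $I(\mathbf P;X_{1:n})\le I(\mathbf P;\mathbf Q)+n\,\mathbb ED(\mathbf P\|\mathbf Q)$. Taking the infimum over $\mathbf Q$ completes the proof. ∎
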